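# On recognizing the bounded solution sets of open piecewise affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A piecewise affine function $f:\mathbb R^n\to\mathbb R^m$ is surjective with a Lipschitzian inverse exactly when it is open. For $n>m$, we ask whether one can tell if a given nonempty compact polyhedron $Z$ is the zero set of such a function. We show that $Z$ is such a zero set if and only if $m\geqslant3$, $\dim Z\leqslant n-m$, and $Z$ carries a nowhere-zero rational $(n-m)$-cycle whose Alexander dual has square zero. When $m\geqslant 3$ is odd and $n\geqslant2m$, recognizing these sets from rational data is equivalent to Hilbert's tenth problem over the rationals. For all other $n>m$ it is decidable. In the first case, the number of affine pieces needed to describe $Z$ has a computable bound if and only if Hilbert's tenth problem over the rationals is decidable.

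*Keywords:* Piecewise affine function; Open map; Lipschitzian; Error bound; Solution set; Hilbert's tenth problem

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be piecewise affine, that is, a continuous selection of finitely many affine functions. Gowda and Sznajder [6] proved that $f$ is open if and only if it is surjective and, for some $\gamma>0$,

$$\operatorname{dist}(x,f^{-1}(y))\leqslant\gamma\|f(x)-y\|\quad\text{for all }x\in\mathbb R^n,\ y\in\mathbb R^m. \tag{1}$$

When $m=n$, the solution sets $f^{-1}(y)$ of an open $f$ are finite. The theorem also covers $m<n$, and this article concerns the solution sets in that case.

Fix $n>m\geqslant1$. By a *polyhedron* we mean a finite union of polytopes. We call a nonempty polyhedron $Z\subset\mathbb R^n$ *realizable* if $Z=f^{-1}(0)$ for an open piecewise affine $f:\mathbb R^n\to\mathbb R^m$. Every such polyhedron has a piecewise affine description satisfying (1) at $y=0$, given by its $\ell_\infty$-distance function. Realizability asks for a description that is stable under all changes of the right-hand side. Can one tell from $Z$ whether such a description exists, and how large must it be?

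We first show that realizability amounts to the solvability, in nonzero rational numbers, of a system of linear and quadratic equations attached to $Z$ (Theorem 3). We then study these systems (Theorem 4). Nothing is realizable when $m\leqslant2$. For $m\geqslant3$ there are three cases.

- If $m$ is even or $n\leqslant2m-2$, the quadratic equations are absent, and linear algebra decides the question.
- If $m$ is odd and $n=2m-1$, they can be present, but a complex solution always yields a rational one. The question remains decidable.
- If $m$ is odd and $n\geqslant2m$, the question is equivalent to Hilbert's tenth problem over $\mathbb Q$, which asks whether an integer polynomial has a rational zero.

A recent preprint [9] gives a negative solution of Hilbert's tenth problem over $\mathbb Q$. Our proofs do not use it. Granting it, realizability is undecidable already for three equations in six unknowns, and no computable function of the size of $Z$ bounds the number of affine pieces required (Theorem 5).

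Lipschitz surjections satisfying (1) are known as Lipschitz quotient mappings [2]. Their level sets were studied for $n=m=2$ and for $m=1$ by Johnson, Lindenstrauss, Preiss and Schechtman [7] and by Randrianantoanina [10]. Csörnyei [4] showed that they can be very large when $(n,m)=(3,2)$. The closest algorithmic result known to us is due to Franek and Krčál [5]. They are given a piecewise linear function on a complex and ask whether all its continuous perturbations of a given size have a zero. Building on Čadek, Krčál, Matoušek, Vokřínek and Wagner [3], they prove undecidability for odd $m\geqslant3$ on complexes of dimension $2m-2$. The idea of encoding quadratic equations by maps into even-dimensional spheres comes from [3]. In our problem the zero set is given and the function is unknown, and the main work lies in making that function open without changing its zeros.

## 2. Preliminaries

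We put
$$d=n-m,\qquad s=n-2m+1 .$$
A map is *open at* $x$ if it takes neighborhoods of $x$ to neighborhoods of the image of $x$. "Homogeneous" means positively homogeneous, PL means piecewise linear, and $*$ denotes the join. Homology and cohomology have rational coefficients.

We use the following facts of PL topology [11]. The closed complement of an $n$-ball in an $n$-sphere is a ball. Two $n$-balls glued along an $(n-1)$-ball in their boundaries form a ball. A homeomorphism between the boundaries of two balls extends to the balls. A regular neighborhood of a collapsible polyhedron in a manifold is a ball. The region between an $n$-ball and an $n$-ball in its interior is homeomorphic to $S^{n-1}\times[0,1]$.

Let $m\geqslant2$ and let $L$ be a nonempty polyhedron. A PL map $\theta:L\to\mathbb R^m\setminus\{0\}$ is *radially open* if $(b,t)\mapsto t\theta(b)$ is open on $L\times(0,\infty)$. The image of the latter map is then open and closed in $\mathbb R^m\setminus\{0\}$. So the induced map on the infinite cone over $L$ is surjective, and it is open at the apex as well.

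For a polyhedron $Z\subset\mathbb R^n$ and $0\leqslant i<n-1$, Alexander duality is an isomorphism
$$\mathcal D:H_i(Z)\to H^{n-1-i}(\mathbb R^n\setminus Z).$$
For $m\geqslant2$ we define a quadratic map
$$q_Z:H_d(Z)\to H_s(Z),\qquad q_Z(c)=\mathcal D^{-1}(\mathcal Dc\smile\mathcal Dc).$$
If $s<0$, the square lies in a zero group and we set $q_Z=0$. If $m$ is even, $\mathcal Dc$ has odd degree and again $q_Z=0$. Duality is natural, so for an inclusion $j:Z\to Z'$,

$$q_{Z'}(j_*c)=j_*q_Z(c). \tag{2}$$

If $\dim Z\leqslant d$, then $H_d(Z)$ is the space of $d$-cycles of any triangulation of $Z$. Up to sign, the coefficient of a $d$-simplex in $c$ is the value of $\mathcal Dc$ on a small $(m-1)$-sphere linking that simplex. We say that $c$ is *nowhere-zero* if all these coefficients are nonzero. This does not depend on the triangulation, and it holds vacuously for $c=0$ when $\dim Z<d$.

Two known results will be needed.

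**Theorem 1** ([6, Theorems 5 and 8]). *A piecewise affine $f:\mathbb R^n\to\mathbb R^m$ is open if and only if it is surjective and satisfies (1) for some $\gamma>0$. A piecewise affine function from $\mathbb R^m$ to itself is open if and only if it is coherently oriented, that is, the determinants of its full-dimensional pieces have the same nonzero sign.*

**Theorem 2.** *Let $W$ be a finite complex, let $k\geqslant2$, and let $u\in H^k(W)$ satisfy $u\smile u=0$. Then some map $W\to S^k$ pulls the generator of $H^k(S^k)$ back to $ru$, where $r\in\mathbb Q\setminus\{0\}$.*

This is a standard consequence of localization [13]. The rationalized sphere is the mapping telescope of self-maps of $S^k$ of degrees $2,3,\dots$. It is $K(\mathbb Q,k)$ for odd $k$, and the homotopy fiber of the squaring map $K(\mathbb Q,k)\to K(\mathbb Q,2k)$ for even $k$. Thus $u$ lifts to the telescope, and by compactness to a finite stage of it.

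## 3. A characterization of the realizable sets

The later sections rest on the following result.

**Theorem 3.** *Let $n>m\geqslant1$. For a nonempty compact polyhedron $Z\subset\mathbb R^n$, the following are equivalent:*

(a) *$Z=f^{-1}(0)$ for an open piecewise affine $f:\mathbb R^n\to\mathbb R^m$.*

(b) *$m\geqslant3$, $\dim Z\leqslant d$, and there is a nowhere-zero $c\in H_d(Z)$ with $q_Z(c)=0$.*

The difficult implication is (b) ⇒ (a), for which we need three lemmas. The first two produce a function with the correct zeros that is open outside a set of codimension two. The third makes it open on that set too.

The device of replacing a simplex by its complement in a sphere goes back to Alexander's construction of branched coverings [1]. The use of the Hopf map to produce an isolated zero is also classical [8, Section 11]. For other methods of deforming maps into open ones, in the continuous and smooth categories, see Walsh [15] and Saeki [12].

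**Lemma 1.** *Let $p>m\geqslant3$.*

(i) *There is an open PL map $S^{p-1}\to S^{m-1}$.*

(ii) *Let $\Delta$ be a simplex with $p$ vertices, and let $A:\Delta\to\mathbb R^m\setminus\{0\}$ be affine. Suppose that the values of $A$ at any $p-1$ vertices span $\mathbb R^m$. Then $A$ is homotopic in $\mathbb R^m\setminus\{0\}$, relative to $\partial\Delta$, to a radially open PL map.*

**Proof.** (i) The Hopf map $S^3\to S^2$ can be taken to be a PL circle bundle, and it is then open. Its iterated suspensions are open, and a composition of these gives the required map.

(ii) Regard $\Delta$ as the standard simplex of $\mathbb R^p$ and $A$ as an $m\times p$ matrix. Coning the map in (i) gives an open, homogeneous, piecewise affine $H:\mathbb R^p\to\mathbb R^m$ that vanishes only at $0$.

We first arrange that $H=A$ near $\mathbb R^p_+\setminus\{0\}$. On some open convex cone $C$, the function $H$ equals a surjective linear map $H_0$. The columns of $A$ lie in an open half-space bounded by a hyperplane through $0$. Hence some invertible $T$ takes them into the open cone $H_0C$. The equation $H_0X=TA$ has a solution $X$ with columns in $C$. It also has an invertible solution, since $H_0$ and $TA$ both have rank $m$. Invertible solutions are therefore dense, and one of them has its columns in $C$. We replace $H$ by $T^{-1}\circ H\circ X$.

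The involution
$$\rho(\lambda)=\lambda-2(\min_i\lambda_i)(1,\dots,1)$$
fixes the boundary of $\mathbb R^p_+$ and maps $\mathbb R^p_+$ onto $\{\min_i\lambda_i\leqslant0\}$. Put $G=H\circ\rho$ on $\mathbb R^p_+$. Then $G=A$ on the boundary, and $G$ is open at interior points. Let $\lambda\ne0$ be a boundary point, with $\lambda_i=0$. The set $\{\min_i\lambda_i\leqslant0\}$ contains the whole $i$th coordinate hyperplane, on which $A$ is surjective, and $H=A$ near $\lambda$. Hence $G$ is open at $\lambda$. So $G|_\Delta$ is radially open.

The maps $A|_\Delta$ and $G|_\Delta$, glued along $\partial\Delta$, form the restriction of $H$ to the sphere $\Delta\cup\rho(\Delta)$. They are thus homotopic relative to $\partial\Delta$ if $H:\mathbb R^p\setminus\{0\}\to\mathbb R^m\setminus\{0\}$ is null-homotopic. To ensure this, repeat the construction with
$$H_1(\lambda)=G(|\lambda_1|,\dots,|\lambda_p|)$$
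in place of $H$. This function is open, homogeneous and piecewise affine, and it vanishes only at $0$. It is null-homotopic because it factors through $\mathbb R^p_+\setminus\{0\}$. □

**Lemma 2.** *Assume (b). Then there are a cube $Q$ centered at $0$, a polyhedron $P\subset Q\setminus Z$ with $\dim P\leqslant n-2$, and a piecewise affine $g:\mathbb R^n\to\mathbb R^m$ such that $g^{-1}(0)=Z\subset\operatorname{int}Q$, $g$ is open at every point outside $P$, and $g(tx)=tg(x)$ for $x\in\partial Q$, $t\geqslant1$.*

**Proof.** Choose $Q$ with $Z$ in its interior, and triangulate it so that $Z$ is a full subcomplex. Let $K$ be the barycentric subdivision, and let $W$ consist of the simplices of $K$ that miss $Z$. For each original $d$-simplex $a$ of $Z$, let $L_a\subset W$ be the boundary of its dual cell. This is an $(m-1)$-sphere linking $a$, and it is the link in $K$ of every $d$-simplex of $K$ contained in $a$. The spheres $L_a$ are pairwise disjoint because $Z$ is full.

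Theorem 2, applied to $\mathcal Dc$, gives a map $\theta:W\to\mathbb R^m\setminus\{0\}$ with nonzero degree on each $L_a$. We modify $\theta$ on successive subcomplexes, each time extending the homotopy to $W$.

Suspensions of coverings of a circle give open, finite-to-one PL maps $L_a\to\partial[-1,1]^m$ of every nonzero degree. So we may assume that $\theta$ is such a map on each $L_a$. In particular, it is radially open there.

Next we make $\theta$ PL on the skeleton $W^j$, for $j=m-1,\dots,n$, with the following property:

$(R_j)$ On every $j$-simplex in $W^j$ on which $\theta$ is affine, the vertex values span $\mathbb R^m$.

At each step, triangulate $W^j$ finely, so that the part already treated is a full subcomplex on whose simplices $\theta$ is affine. Perturb the values at the other vertices generically and interpolate. For $j=m-1$ this gives $(R_j)$, since the vertex values on each simplex of $L_a$ are linearly independent.

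Let $j\geqslant m$, and consider a $(j-1)$-simplex of the fine triangulation with $r$ of its $j$ vertices in $W^{j-1}$. These $r$ vertices belong to a $(j-1)$-simplex in $W^{j-1}$. By $(R_{j-1})$, their values have rank at least $r-(j-m)$. The other $j-r$ values are generic. Consequently,

$$\text{the vertex values of every fine }(j-1)\text{-simplex span }\mathbb R^m. \tag{3}$$

If $j<n$, we now apply Lemma 1(ii) to each fine $j$-simplex. This makes $\theta$ radially open on every $j$-simplex of $W$, which implies $(R_j)$. If $j=n$, we stop at (3) and call the fine triangulation $W_1$.

Finally, multiply the vertex values on $W_1$ by generic positive numbers. This composes the induced map on the cone over $W$ with a homeomorphism preserving the cone over each simplex. So radial openness persists. The $n$ values on an $(n-1)$-simplex of $W_1$ satisfy a nontrivial linear relation, because $n>m$. After rescaling, the coefficients of this relation have nonzero sum. The affine hull of the values then contains $0$, and by (3) it is $\mathbb R^m$.

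Put $g=\theta$ on $W$, and extend homogeneously from $\partial Q\subset W$ to the exterior of $Q$. Each remaining $n$-simplex of $K$ is a join $\alpha*\beta$ with $\alpha\subset Z$ and $\beta\in W$. There we put
$$g((1-t)z+tb)=t\theta(b)\qquad(z\in\alpha,\ b\in\beta,\ 0\leqslant t\leqslant1).$$
Then $g$ is piecewise affine and $g^{-1}(0)=Z$. Let $P$ be the $(n-2)$-skeleton of $W_1$.

By the preceding paragraph, $g$ is open at the points of $W\setminus P$. It is open outside $Q$ because $\theta$ is radially open on the $(n-1)$-simplices of $\partial Q$. It remains to consider a point $(1-t)z+tb$ as above with $t<1$. Here $m-1\leqslant\dim\beta\leqslant n-1$. If $\dim\beta\geqslant m$, let $L=\beta$. Otherwise $\dim\alpha=d$, and we let $L$ be the link of $\alpha$, which is one of the $L_a$. In both cases $\theta$ is radially open on $L$, so the restriction of $g$ to $z*L$ is already open at the given point. □

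In the next lemma, $\Sigma$ is the boundary of an $m$-dimensional cube and $Y=\{y_0,y_1\}*\Sigma$ is its suspension.

**Lemma 3.** *Let $n>m\geqslant3$, let $X$ be a PL $n$-sphere, and let $g:X\to Y$ be PL with $g^{-1}(y_0)$ and $g^{-1}(y_1)$ nonempty. Suppose that $g$ is open at every point outside a polyhedron $P$ of dimension at most $n-2$ that misses these two fibers. Then there is an open PL map $X\to Y$ with the same two fibers.*

**Proof.** Triangulate $X$ and subdivide the cells of $Y$ so that $g$ is simplicial and $P$ is a subcomplex. Choose vertices $x_i\in g^{-1}(y_i)$, $i=0,1$. For each maximal simplex $\tau$ of $P$ we shall construct an $n$-ball $B=B_\tau\subset X$. These balls will have disjoint interiors and the following properties:

(A) $\partial B$ is the union of two $(n-1)$-balls $D_1,D_2$ whose common boundary $E$ contains $\tau\cup\{x_0,x_1\}$.

(B) There are an open PL map $h:S^n\to Y$ and a PL embedding $e:B\to S^n$ such that $h\circ e=g|_B$ and $h^{-1}(y_i)=\{e(x_i)\}$ for $i=0,1$.

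*Step 1: Such balls suffice.* Let $C$ be the closure of $S^n\setminus e(B)$. Take two copies $B_1,B_2$ of $B$, and glue $B_j$ to $C$ along $D_j$ by means of $e$. The result is a ball $B^*$. Its boundary consists of $D_2\subset B_1$ and $D_1\subset B_2$, and is thus a copy of $\partial B$. Map $B^*$ to $Y$ by $g$ on $B_1$ and $B_2$, and by $h$ on $C$. Identifying $B^*$ with $B$ by a PL homeomorphism that is the identity on the boundary, we obtain a map $g'$ equal to $g$ outside $\operatorname{int}B$.

At interior points of $B$, the map $g'$ is locally equivalent to $h$. At points of $\partial B\setminus E$ it is locally equivalent to $g$. A neighborhood of $x\in E$ contains neighborhoods of $x$ in $B_1$ and in $C$, and their images together contain the $h$-image of a neighborhood of $e(x)$. So $g'$ is open wherever $g$ was, and also on $E\supset\tau$.

The only point of $B^*$ over $y_i$ is $x_i$, because its three copies lie in $E$ and have been identified. Hence the two fibers are unchanged. Treating the balls one after another proves the lemma.

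*Step 2: Additional coordinates.* Choose a spanning tree of the adjacency graph of the $n$-simplices of $X$. Let $\Omega$ be the union of the open $n$-simplices and the open $(n-1)$-simplices corresponding to edges of the tree. It is open and connected. Each $n$-simplex is mapped onto an $m$-simplex, so $\Omega$ misses both fibers.

We construct $\phi:\Omega\to\mathbb R^d$, affine on each simplex, such that $\Phi=(g,\phi)$ is locally injective. On the root simplex, choose $\phi$ so that $\Phi$ is injective. Suppose that $\sigma$ has been treated and $\sigma'=F*v$ is the next simplex along the tree, where $F=\sigma\cap\sigma'$. Only the value of $\phi|_{\sigma'}$ at $v$ remains to be chosen.

If $\dim g(F)=m$, then $\Phi(F)$ spans a hyperplane of $\operatorname{aff}g(F)\times\mathbb R^d$ that projects onto the first factor. Hence $\{g(v)\}\times\mathbb R^d$ meets both sides of it, and we put $\Phi(v)$ on the side opposite to $\Phi(\sigma)$. If $\dim g(F)=m-1$, openness along $F$ gives $g(\sigma)\ne g(\sigma')$, and any value will do. In both cases $\Phi$ is injective on $\sigma\cup\sigma'$.

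*Step 3: The balls.* For each $\tau$ choose three thin $n$-simplices $A_\tau,A_{\tau0},A_{\tau1}$ that have $\tau,x_0,x_1$, respectively, as a face. Apart from these faces, each is to lie in an open $n$-simplex of $X$, and all are to be pairwise disjoint. This is achieved by taking the remaining vertices in small clusters near the barycenters of these faces, with different directions from $x_i$ for different $\tau$. For a fixed $\tau$, extend $\Phi$ to the three closed simplices by continuity.

Join a vertex of $\tau$ to $x_0$ and to $x_1$ by polygonal arcs whose interiors lie in $\Omega$. They are to leave through $\operatorname{int}A_\tau$ and arrive through $\operatorname{int}A_{\tau0}$ and $\operatorname{int}A_{\tau1}$. Let $J_\tau$ be the union of $\tau$ and its two arcs. Since $\Phi$ is injective on each simplex, the preimages under $\Phi$ of $\Phi(\tau)$ and of the images of segments already chosen have dimension at most $n-2$. By choosing the segments successively in general position, we can therefore make $\Phi$ injective on $J_\tau$ and make all arcs disjoint except at their ends.

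Let $M_\tau$ be the union of the three simplices and a small polyhedral neighborhood in $\Omega$ of the arcs with short end segments removed. Near $J_\tau$, this is an $n$-manifold with boundary on which $\Phi$ is locally injective. Let $B_\tau$ be a small regular neighborhood of $J_\tau$ in $M_\tau$. It is a ball, since $J_\tau$ is collapsible. By compactness, $\Phi$ is injective on it if it is small enough. Near $\tau,x_0,x_1$ it coincides with $A_\tau,A_{\tau0},A_{\tau1}$. It follows that sufficiently small balls $B_\tau$ have disjoint interiors. Also, $B_\tau\cap g^{-1}(y_i)=\{x_i\}$.

To obtain (A), take a thin $(n-1)$-simplex $D\subset\partial B_\tau$ with $\tau$ as a face. The manifold $\partial B_\tau\setminus\tau$ is connected and has dimension at least three. So a PL homeomorphism of $\partial B_\tau$ fixing $\tau$ moves two points of $\partial D\setminus\tau$ to $x_0$ and $x_1$. Let $D_1$ be the image of $D$, and let $D_2$ be its closed complement.

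*Step 4: The embedding.* Let $\pi:Y\setminus\{y_0,y_1\}\to\Sigma$ be the projection along join lines. Where it is defined, $\pi\circ g$ sends each of the three thin simplices into one facet of $\Sigma$, and it sends the arcs into finitely many segments. Since $m\geqslant3$, these facets and segments do not cover $\Sigma$. Thus, if $B=B_\tau$ is small enough, there is an $(m-1)$-ball $\delta\subset\Sigma$ with $g(B)\subset\{y_0,y_1\}*\delta$.

Let $\eta:S^{n-1}\to\Sigma$ be given by Lemma 1(i). Inside a simplex on which $\eta$ is affine there is a product $\delta'\times[-1,1]^d$, with $\delta'\subset\Sigma$ an $(m-1)$-ball, on which $\eta$ is the projection. After composing $\eta$ with a PL homeomorphism of $\Sigma$, we may assume $\delta'=\delta$.

Let $h:S^n\to Y$ be the suspension of $\eta$. It is open and has one point over each $y_i$. The suspension of $\delta\times[-1,1]^d$ is PL homeomorphic to
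$$\Lambda=\{(y,w):y\in\{y_0,y_1\}*\delta,\ \|w\|_\infty\leqslant r(y)\},$$
where $r((1-t)y_i+tb)=t$ for $b\in\Sigma$. In these coordinates $h(y,w)=y$.

Choose a PL map $\psi:Y\to\mathbb R^d$ with $\psi(y_i)=\phi(x_i)$, and put
$$e(x)=\big(g(x),\ \varepsilon[\phi(x)-\psi(g(x))]\big)\qquad(x\in B).$$
This map is injective because $\Phi$ is. On $B$, the function $r\circ g$ vanishes only at $x_0$ and $x_1$, where the second component of $e$ also vanishes. Checking at the vertices of a triangulation on which all these functions are affine, we see that $e(B)\subset\Lambda$ for small $\varepsilon>0$. This gives (B). □

**Proof of Theorem 3.** (a) ⇒ (b): Every full-dimensional piece of $f$ has rank $m$, so $\dim Z\leqslant d$. By Theorem 1, $f$ is surjective and proper. Let $O$ be a closed ball containing $Z$.

If $m=1$, then $f$ has constant sign on the connected set $\mathbb R^n\setminus O$, which contradicts surjectivity. If $m=2$, then $f$ has a continuous argument on the simply connected set $\mathbb R^n\setminus O$. This argument attains a maximum on the preimage of a large circle centered at $0$, and $f$ is not open at a maximizer. Hence $m\geqslant3$.

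Let $\mathcal Dc$ be the pullback under $f$ of a generator of $H^{m-1}(\mathbb R^m\setminus\{0\})$. The generator has square zero, so $q_Z(c)=0$. Triangulate a neighborhood of $Z$ so that $f$ is affine on each simplex and $Z$ is a subcomplex. Near an interior point $x$ of a $d$-simplex $a\subset Z$ we have
$$f(x+v+w)=f_a(w)\qquad(v\text{ parallel to }a,\ w\perp a),$$
where $f_a:\mathbb R^m\to\mathbb R^m$ is homogeneous, piecewise affine and open. By Theorem 1 it is coherently oriented, so its degree is nonzero. Up to sign, this degree is the coefficient of $a$ in $c$.

(b) ⇒ (a): Take $g$ and $Q$ from Lemma 2. Let $Q_2\subset\mathbb R^m$ be a cube centered at $y_0=0$ with $g(Q)$ in its interior. Then $Q_1=g^{-1}(Q_2)$ is a PL ball and a cone over its boundary. Form the spheres
$$X=Q_1\cup(x_1*\partial Q_1),\qquad Y=Q_2\cup(y_1*\partial Q_2),$$
and extend $g|_{Q_1}$ by coning. By homogeneity, the extension is topologically equivalent to $g$ away from $x_1$. It is open at $x_1$ because $g(\partial Q_1)=\partial Q_2$. Lemma 3 gives an open PL map $f_1:X\to Y$ with $f_1^{-1}(y_0)=Z$ and $f_1^{-1}(y_1)=\{x_1\}$.

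Make $f_1$ simplicial, with the stars of $x_1$ and $y_1$ disjoint from $Q_1$ and $Q_2$, respectively. Let $X_0$ and $Y_0$ be the complements of the open stars. Then $f_1(X_0)\subset Y_0$, and on the star of $x_1$ the map $f_1$ is the cone on a map $\partial X_0\to\partial Y_0$. Identify $X_0$ with $2Q_1$ and $Y_0$ with $2Q_2$ by PL homeomorphisms fixing $Q_1$ and $Q_2$. Put $f=f_1$ on $2Q_1$, and extend it homogeneously from the boundary. The function $f$ is piecewise affine and has zero set $Z$. It is open, being topologically equivalent to $f_1:X\setminus\{x_1\}\to Y\setminus\{y_1\}$. □

## 4. The recognition problem

For fixed $n>m\geqslant1$, let $\mathrm{REC}(n,m)$ be the following problem: given a nonempty finite simplicial complex in $\mathbb R^n$ with rational vertices, decide whether its underlying polyhedron is realizable. For $m\leqslant2$ the answer is always negative.

**Theorem 4.** *Fix $n>m\geqslant3$.*

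(i) *If $m$ is even or $n\leqslant2m-2$, then $\mathrm{REC}(n,m)$ is decidable in polynomial time.*

(ii) *If $m$ is odd and $n=2m-1$, then $\mathrm{REC}(n,m)$ is decidable.*

(iii) *If $m$ is odd and $n\geqslant2m$, then $\mathrm{REC}(n,m)$ and Hilbert's tenth problem over $\mathbb Q$ are computably reducible to each other.*

We first compute $q_Z$ in case (ii). Put $k=m-1$, so that $k$ is even, $n=2k+1$, $d=k$ and $s=0$. Let $Z_i$ be the components of $Z$, let $V_i=H_k(Z_i)$, and let $p_i\in H_0(Z)$ be the class of a point of $Z_i$.

For $x\in V_i$ and $y\in V_j$, naturality shows that $\mathcal D^{-1}(\mathcal Dx\smile\mathcal Dy)$ is a combination of $p_i$ and $p_j$. Its coefficients sum to zero, because the product vanishes on a large $2k$-sphere surrounding $Z$. So it equals $\omega(x,y)(p_i-p_j)$, where we set $\omega(x,y)=0$ if $i=j$. The cup product is symmetric in even degrees. Hence $\omega$ is a skew-symmetric form on $\bigoplus V_i$, and for $c=\sum c_i$ with $c_i\in V_i$,

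$$q_Z(c)=2\sum_i\omega(c_i,c)\,p_i. \tag{4}$$

For two $k$-spheres in disjoint balls, $\omega=0$, since their dual classes have representatives with disjoint supports. For the two spheres of the Hopf link, $\omega=\pm1$, since the complement of this link in $S^{2k+1}$ is homotopy equivalent to $S^k\times S^k$.

The next lemma shows that the equations arising from (4) present no arithmetic difficulty.

**Lemma 4.** *Let $\omega$ be a skew-symmetric form on a finite-dimensional rational vector space $V=\bigoplus V_i$. Let $\mathcal F$ be a finite set of linear forms, each depending on a single component $c_i$, with at least one form for each $i$. If the system*
$$\omega(c_i,c)=0\ \text{ for all }i,\qquad\varphi(c)\ne0\ \text{ for all }\varphi\in\mathcal F$$
*has a complex solution, then it has a rational solution.*

**Proof.** We use induction on $\dim V$. Let $S$ be the set of complex solutions. To each $c\in S$ associate the tuple of lines $\ell(c)=(\mathbb Cc_i)_i$.

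Suppose that $\ell$ takes infinitely many values. Then so does $\xi(c_i)/\varphi(c_i)$ for some $i$, some rational coordinate $\xi$ on $V_i$, and some $\varphi\in\mathcal F$. The set of these values is constructible, hence cofinite in $\mathbb C$, and it contains a rational number $r$. Replace $V_i$ by the hyperplane $\xi=r\varphi$ and apply the induction hypothesis.

Suppose now that $\ell$ takes finitely many values. We claim that it takes only one. Otherwise, let $c,c'\in S$ give different tuples $(\ell_i)$ and $(\ell_i')$. Working over $\mathbb C$, replace each $V_i$ by $\ell_i+\ell_i'$. Let $N\geqslant1$ be the number of indices with $\ell_i\ne\ell_i'$, and put
$$\Pi=\bigoplus\ell_i,\qquad\Pi'=\bigoplus\ell_i',\qquad V_*=\Pi\cap\Pi',\qquad U=V_*^\perp,$$
where $\perp$ refers to $\omega$. Since $\dim V-\dim V_*=2N$,

$$\dim U=2N+\dim(V_*\cap V^\perp). \tag{5}$$

For a vector with nonzero components, the equations with $\ell_i=\ell'_i$ say exactly that it lies in $U$. On $U$ the other $N$ equations sum to zero, by skew-symmetry. So $S$ has codimension at most $N-1$ in $U$ at each of its points.

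The function $\ell$ is locally constant on $S$. Hence $S$ is contained in $\Pi\cap\Pi^\perp$ near $c$, and in $\Pi'\cap\Pi'^\perp$ near $c'$. These two subspaces of $U$ therefore have codimension at most $N-1$, and their intersection has codimension at most $2N-2$. But that intersection is $V_*\cap V^\perp$, because $\Pi+\Pi'=V$. This contradicts (5) and proves the claim.

The unique tuple $(\ell_i)$ is invariant under all automorphisms of $\mathbb C$, so it is rational. Thus $S$ is a nonempty Zariski open subset of the rationally defined subspace $\Pi\cap\Pi^\perp$, and it has a rational point. □

When $n\geqslant2m$, arbitrary homogeneous quadratic equations occur. Consider a system

$$\sum_{i\in I_l}\epsilon_i\,x_{\mu(i)}x_{\nu(i)}=0\qquad(l=1,\dots,L), \tag{6}$$

where the $I_l$ are disjoint nonempty finite sets, $\epsilon_i=\pm1$, and each of the variables $x_1,\dots,x_N$ occurs.

**Lemma 5.** *Let $m\geqslant3$ be odd and $n\geqslant2m$. From (6) one can compute a rational polyhedron $Z\subset\mathbb R^n$ that is realizable if and only if (6) has a solution in nonzero rational numbers.*

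**Proof.** Put $k=m-1$. Then $k\geqslant2$, $s\geqslant1$, $d=s+k$ and $n=s+2k+1$.

*Step 1: One link for each monomial.* In disjoint balls of the half-space $(0,\infty)\times\mathbb R^{2k}$, place Hopf links $S_i\cup S_i'$ of $k$-spheres, oriented so that $\omega([S_i],[S_i'])=\epsilon_i$. For each $l$, connect the spheres $S_i$, $i\in I_l$, by arcs, and do the same for the spheres $S_i'$, $i\in I_l$. The arcs are to be disjoint and to meet the spheres only at their ends. The resulting polyhedron $\Gamma\subset\mathbb R^{2k+1}$ has $2L$ components. By (2) and (4), the dual of $\sum(a_i[S_i]+b_i[S_i'])$ has square zero in $\mathbb R^{2k+1}\setminus\Gamma$ if and only if

$$\sum_{i\in I_l}\epsilon_ia_ib_i=0\qquad(l=1,\dots,L). \tag{7}$$

*Step 2: Passing to $\mathbb R^n$.* We use Artin's spinning construction. Define
$$\kappa:\mathbb R^{s+1}\times\mathbb R^{2k}\to[0,\infty)\times\mathbb R^{2k},\qquad\kappa(v,w)=(\|v\|_\infty,w),$$
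and put $Z_1=\kappa^{-1}(\Gamma)\cong S^s\times\Gamma$. This polyhedron consists of the connected orientable $d$-manifolds $T_i=\kappa^{-1}(S_i)$ and $T_i'=\kappa^{-1}(S_i')$, together with parts of dimension $s+1<d$.

The complement of $\Gamma$ in the closed half-space is a deformation retract of its complement in $\mathbb R^{2k+1}$. Since $\kappa$ has a section, it induces an injective ring homomorphism
$$H^*(\mathbb R^{2k+1}\setminus\Gamma)\to H^*(\mathbb R^n\setminus Z_1).$$
Evaluation on linking spheres shows that, for suitable orientations, this homomorphism takes $\mathcal D[S_i]$ to $\mathcal D[T_i]$ and $\mathcal D[S_i']$ to $\mathcal D[T_i']$. Hence $q_{Z_1}$ vanishes at $\sum(a_i[T_i]+b_i[T_i'])$ if and only if (7) holds.

*Step 3: Identifying variables.* Give $T_i$ the label $\mu(i)$ and $T_i'$ the label $\nu(i)$. Join the manifolds with the same label in a chain by disjoint solid tubes $\Delta^d\times[0,1]$. The tubes are to meet $Z_1$ only in their ends, which lie inside $d$-simplices, and to be attached compatibly with the orientations. This is possible because $n-d\geqslant3$. Let $Z^+$ be the union of $Z_1$ and the tubes. Obtain $Z$ from $Z^+$ by deleting $(\operatorname{int}\Delta^d)\times[0,1]$ from every tube.

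The $d$-simplices of $Z$ form disjoint, closed, connected, oriented manifolds $M_1,\dots,M_N$, one for each label. So the nowhere-zero cycles of $Z$ are the cycles $c=\sum x_j[M_j]$ with all $x_j\ne0$. In $Z^+$, such a cycle is homologous to
$$c_1=\sum_i\big(x_{\mu(i)}[T_i]+x_{\nu(i)}[T_i']\big).$$
By (2), $q_Z(c)$ and $q_{Z_1}(c_1)$ have the same image in $H_s(Z^+)$.

Now $Z^+$ arises from $Z$ by attaching cells of dimensions $d$ and $d+1$, where $d\geqslant s+2$. Up to homotopy, it arises from $Z_1$ by attaching $1$-cells, and $s\geqslant1$. Therefore both $H_s(Z)$ and $H_s(Z_1)$ inject into $H_s(Z^+)$. It follows that $q_Z(c)=0$ if and only if $x$ solves (6), and Theorem 3 gives the stated equivalence.

All arcs and tubes can be taken with rational vertices, by a small perturbation. The conditions imposed on them can be checked on triangulations, so they can be found by enumeration. □

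**Proof of Theorem 4.** In each case we first check that $\dim Z\leqslant d$.

(i) Here $q_Z=0$. A rational vector space is not a finite union of proper subspaces. So a nowhere-zero cycle exists if and only if each $d$-simplex occurs in some cycle. Gaussian elimination decides this.

In the other cases, we compute the complex $W$ and the spheres $L_a$ described in the proof of Lemma 2. Since $W$ is a deformation retract of $\mathbb R^n\setminus Z$, condition (b) becomes the explicit system

$$u\in H^{m-1}(W),\qquad u\smile u=0,\qquad u([L_a])\ne0\ \text{ for all }a. \tag{8}$$

(ii) Apply Lemma 4 to (4), omitting the components without $d$-simplices and taking for $\mathcal F$ the coefficients of the simplices. It shows that (8) is solvable over $\mathbb Q$ if and only if it is solvable over $\mathbb C$. The latter question is decidable [14].

(iii) Replace each condition $u([L_a])\ne0$ by $t_a\,u([L_a])=1$, with a new variable $t_a$. A sum of squares then turns (8) into one polynomial equation over $\mathbb Q$.

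Conversely, a polynomial equation can be rewritten, with additional variables, as a system of integer equations of degree at most two. Write each variable as the difference of two nonzero variables, and homogenize to degree two with one more nonzero variable. After repeating monomials to make all coefficients $\pm1$, we have a system (6), and Lemma 5 applies. □

## 5. Applications

Theorem 3 gives explicit answers for several familiar classes of sets.

**Corollary 1.** *Let $n>m\geqslant3$, and let $Z\subset\mathbb R^n$ be a nonempty compact polyhedron.*

(i) *If $\dim Z<n-m$, then $Z$ is realizable.*

(ii) *If $n=m+1$, then $Z$ is realizable if and only if it is a graph in which every edge lies on a circuit. Isolated points are allowed.*

(iii) *If $m$ is even or $n\leqslant2m-2$, and $Z$ is a closed $(n-m)$-manifold, then $Z$ is realizable if and only if it is orientable.*

(iv) *For $(n,m)=(5,3)$, the union of two $2$-spheres in disjoint balls is realizable, but the Hopf link of two $2$-spheres is not.*

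**Proof.** For (i), take $c=0$. In (ii) and (iii) we have $q_Z=0$, and the stated conditions express the existence of a nowhere-zero cycle. Part (iv) follows from (4). □

We next consider the size of a description satisfying (1). For realizable $Z$, let $N(Z)$ be the least number of cells in a polyhedral subdivision of $\mathbb R^n$ corresponding to an open piecewise affine function $\mathbb R^n\to\mathbb R^m$ with zero set $Z$.

**Theorem 5.** *Fix $n>m\geqslant3$. If $m$ is even or $n<2m$, then $N(Z)$ is bounded, for realizable rational $Z$, by a computable function of the encoding length of $Z$. If $m$ is odd and $n\geqslant2m$, such a bound exists if and only if Hilbert's tenth problem over $\mathbb Q$ is decidable.*

**Proof.** In a subdivision with at most $N$ cells, each cell is defined by at most $N$ linear inequalities. So the existence of an open function with at most $N$ cells and with zero set $Z$ is a first-order sentence over the reals, and is decidable [14]. A computable bound on $N(Z)$ would therefore decide $\mathrm{REC}(n,m)$.

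Conversely, suppose that $\mathrm{REC}(n,m)$ is decidable. We can then list the realizable inputs of a given length, find $N(Z)$ for each by trying $N=1,2,\dots$, and take the maximum. The result now follows from Theorem 4. □

## 6. Concluding remarks

Whether a given rational piecewise affine system satisfies the error bound (1) is a first-order question over the reals, and hence decidable. We have shown that whether a given bounded set admits such a system of $m$ equations is as hard as Hilbert's tenth problem over $\mathbb Q$ when $m\geqslant3$ is odd and $n\geqslant2m$, and is decidable for all other $n>m$.

We have not characterized unbounded solution sets. For these, one or two equations can suffice, and the answer is no longer purely topological. The zero set of the open function $|x_1|-|x_2|-1$ is carried onto two parallel lines by a homeomorphism of the plane, yet two parallel lines are not the zero set of an open piecewise affine function (see [10]). We have also left open the complexity of $\mathrm{REC}(2m-1,m)$ for odd $m\geqslant3$.
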